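# Exact Group Sequential Two-Sample Statistics Without Ties Are Univariate Rank Statistics

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The boundaries of a group sequential test can be tabulated once, for all data distributions, if the joint null law of the interim statistics is distribution-free. Univariate rank statistics have this property. We prove a converse for multivariate data. Consider two arms of equal size, at least five, and statistics that ignore the order of arrival and have no ties across relabellings of the pooled sample, except possibly the tie caused by interchanging the arms. If the joint null law at two analyses is distribution-free, then the earlier statistic is a univariate rank statistic of one fixed real function of the observations. No smoothness, invariance or algebraic form is assumed. Translation invariance forces the function to be linear, so in dimension two or more no such statistic is invariant under rigid motions. In particular, optimal transport ranks and the permutation p-values of energy and kernel statistics are exact at each analysis, but not jointly. We also show that the bivariate projection pursuit density-based empirical likelihood statistic is not distribution-free even at one analysis. Proofs are given in the supplementary materials.

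## 1. Introduction

Consider a study that measures several dependent biomarkers on cases and controls, and compares the two groups each time a new batch of subjects has been enrolled. With one biomarker, a rank statistic gives stopping boundaries that can be computed before the study starts and are exact for every continuous distribution. It is natural to ask for the same convenience with a vector of biomarkers.

Vexler, Gurevich and Zou (2021) proposed such a procedure. They maximized a density-based empirical likelihood (DBEL) rank statistic over linear projections, and tabulated retrospective and group sequential critical values using normal samples. These tables rest on the claim that the joint null law of the interim statistics does not depend on the data distribution.

For a single analysis, many exact multivariate methods exist. They use permutations (Bickel, 1969), matchings (Rosenbaum, 2005), Hamiltonian paths (Biswas et al., 2014) or optimal transport ranks (Hallin et al., 2021; Deb and Sen, 2023). The last of these also have strong efficiency properties (Deb et al., 2021). Jurečková and Kalina (2012) discuss the difficulty of combining exactness with invariance and consistency. For several analyses, the usual remedies are data-dependent boundaries (Mehta et al., 1994), combinations of stagewise p-values (Lehmacher and Wassmer, 1999) and betting methods (Ramdas, 2026). They leave open which statistics of the accumulated samples are jointly distribution-free.

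The closest statistical results concern one sample size. Exact tests have a permutation structure (Lehmann and Stein, 1949). On the real line, Birnbaum and Rubin (1954) and Bell (1964) characterized statistics that are distribution-free in a stronger sense, which involves the alternatives and the given order of the line. We assume nothing under the alternatives, and no order is given.

The main aim of this paper is to show that exactness at a second sample size creates such an order. For statistics without ties, the only route to sequential exactness is to reduce each vector to a number by a rule chosen in advance, and then to use ranks.

Several ingredients of the proof are borrowed. Ramsey's theorem was used by Yao (1981) to make an arbitrary procedure depend only on order over a large subset. Frasnay (1965) showed that a relation whose restrictions of a suitable size are all isomorphic can be described by a linear order. His hypothesis is not available here, since a joint law records only counts of values. We also use the blow-up argument of Erdős (1964), and a reconstruction of Young diagrams in the spirit of Pretzel and Siemons (2005).

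The paper is organized as follows. Section 2 states the problem. Section 3 treats one analysis, including the DBEL statistic. Section 4 contains the main result and its consequence for invariant statistics. Section 5 applies these to known procedures, and Section 6 concludes.

## 2. Method

Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be independent samples in $R^p$. Under $H_0$ they have a common absolutely continuous distribution $P$. "Almost every" (a.e.) refers to Lebesgue measure.

At analysis $k=1,\ldots,K$ there are $n_k$ observations per arm, where $n_1<\cdots<n_K$. We compute a real Borel statistic
$$T_k=T_k(X_1,\ldots,X_{n_k};Y_1,\ldots,Y_{n_k})$$
that is symmetric within each sample. The sequence $(T_1,\ldots,T_K)$ is called *exact* if its joint null law is the same for all $P$.

### 2.1 The statistics considered

A *labelling* of a set of $2n$ points is an ordered partition $(A,B)$ into two $n$-sets, labelled X and Y. A *split* is the unordered pair $\{A,B\}$. Thus $T_k$ is a function of a labelling. We assume that one of the following holds for all $k$.

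**(C1)** On a.e. pooled sample, different labellings give different values of $T_k$.

**(C2)** $T_k(A,B)=T_k(B,A)$, and on a.e. pooled sample, different splits give different values of $T_k$.

Condition (C2) is the form suited to two-sided statistics.

Let $g:R^p\to R$ be a Borel function whose level sets have measure zero. Listing the labels in increasing order of $g$ gives a *word* in the letters X and Y. We call $T_k$ a *rank statistic of $g$* if it equals a.e. a function of this word. Any sequence of rank statistics of one $g$ is exact, because the values $g(X_i),g(Y_j)$ are iid and continuous under $H_0$.

## 3. Pre-collected samples with nonrandom sizes

For a set $\Omega$ of $2n_K$ points, let $\Pi_\Omega$ be the law of $(T_1,\ldots,T_K)$ when these points are assigned to the $2n_K$ arguments in uniformly random order. The following fact is classical and does not need (C1) or (C2).

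**Proposition 1.** The sequence $(T_1,\ldots,T_K)$ is exact if and only if $\Pi_\Omega$ is the same for a.e. $\Omega$.For $K=1$, exactness is a weak requirement. The permutation p-value of any statistic satisfying (C1) or (C2) is uniform on a fixed grid, and so it is exact. It satisfies the same condition and has the same invariances as the statistic.

### 3.1 Null distribution of the DBEL statistic

Along each fixed direction, the null word is uniformly distributed. The dependence between directions, however, is governed by the geometry of the pooled sample. This invalidates the argument in Section 3.1 of Vexler et al. (2021).

**Proposition 2.** Let $p=2$ and let both samples have size $n\ge2$. For any nonempty range of window widths, the DBEL statistic $TS_{nn}$ of Vexler et al. (2021) is not exact.

## 4. Group sequential statistics

The next proposition is the main result.

**Proposition 3.** Let $K\ge2$. Assume (C1) with $n_1\ge2$, or (C2) with $n_1\ge5$. If $(T_1,\ldots,T_K)$ is exact, then there is one function $g$ such that $T_1,\ldots,T_{K-1}$ are rank statistics of $g$. If also $n_{K-1}\ge7\sqrt{n_K}+10$, then $T_K$ is a rank statistic of $g$.

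Under the last condition, therefore, **the sequence is exact if and only if it consists of univariate rank statistics of one fixed function**. The first conclusion holds for any spacing of the analyses, even when only one observation per arm is added.

**Remark 1.** Some condition on the last analysis is needed. For fixed $n_{K-1}$, the subword counts of length $2n_{K-1}$ take only polynomially many values as $n_K$ grows. For large $n_K$, two words therefore have the same counts, even after words differing by an interchange of letters are identified. Their values of $T_K$ can be exchanged on any measurable family of pooled samples without changing the joint law.

### 4.1 Invariant statistics

**Proposition 4.** Under the assumptions of Proposition 3, suppose that the sequence is exact and that $T_1$ is invariant under common translations of the observations. Then one can take $g(z)=u^Tz$ for a fixed $u\ne0$. If $p\ge2$, then $T_1$ cannot also be invariant under rotations.

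In this case $T_1,\ldots,T_{K-1}$ keep their null joint law under every absolutely continuous alternative for which $u^TX_1$ and $u^TY_1$ are identically distributed. So exactness and translation invariance leave a single projection, and exclude any search over projections. For $p=1$, Proposition 4 characterizes ordinary rank statistics.

## 5. Applications to known procedures

**Permutation p-values.** The energy statistic (Baringhaus and Franz, 2004) and the Gaussian kernel statistic (Gretton et al., 2012) are linear combinations of functions $\kappa(z_i,z_j)$, $i<j$, with coefficients that determine the split. For $p\ge2$ these functions are linearly independent and real analytic on the connected set of tuples of distinct points. Hence (C2) holds. Both statistics are invariant under rigid motions. By Proposition 4, the joint null law of their permutation p-values at any two analyses with $5\le n_1<n_2$ depends on $P$.

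**Multivariate ranks.** A *rank map* is a measurable rule that maps the unlabelled pooled sample bijectively onto a fixed list of positions. Its *rank word* records the label at each position.

**Proposition 5.** If the rank words at two analyses with $2\le n_1<n_2$ are jointly exact, then the earlier rank map is a.e. a fixed permutation of the ranks by some function $g$. This excludes optimal transport ranks for the quadratic cost whenever the reference points are not collinear.

## 6. Concluding Remarks

Any statistic without ties can be made exact at one analysis. At two analyses, exactness forces the earlier statistic to be univariate. Consistency is still possible, because $g$ can be a Borel injection of $R^p$ into $R$, but for $p\ge2$ translation invariance is then lost.

The results concern the whole joint law in designs with equal arms. They do not measure the error of a particular boundary, and they do not exclude the remedies listed in Section 1. A restriction on ties is necessary, since a constant $T_2$ imposes nothing on $T_1$. Unequal arms, statistics with many ties, and (C2) with $n_1<5$ are not classified here.

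# Supplementary Materials

## Proof of Proposition 1

The null law is $\mathrm E\,\Pi_\Omega$, which gives sufficiency.

Conversely, fix a Borel set $E$. Let $f(\Omega)$ be $\Pi_\Omega(E)$ minus the common null probability of $E$. This bounded symmetric function has mean zero for every $P$. Take $P$ to be a mixture of the uniform distributions on $2n_K$ boxes. The mean is a homogeneous polynomial in the weights that vanishes identically. The coefficient of the product of all the weights shows that $f$ integrates to zero over the product of the boxes. Hence $f=0$ a.e. Applying this to a countable determining family of sets $E$ completes the proof. ∎

## Proof of Proposition 2

For one direction, the DBEL statistic is a product of two factors, one for each sample. Each factor is a minimum, over window widths, of a constant times a product of reciprocal spacings. In the formulas of Vexler et al. (2021, Section 2.1), $2n$ times a spacing equals a fixed difference of indices plus the number of points of the other sample in the window. For each width, the windows cover the range of the sample.

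It follows that, for points in general position, $TS_{nn}$ takes its largest possible value if and only if a line strictly separates the samples.

A set of $2n$ points in convex position has exactly $n$ separable splits. The vertices of a regular $(2n-1)$-gon together with its centre have at least $2n-1$, since any $n$ consecutive vertices can be cut off. Both statements persist under small perturbations, and $2n-1>n$. Proposition 1 completes the proof. ∎

## Proof of Proposition 3

An *$n$-word* has $n$ letters of each kind. Under (C2) we identify words, and labellings, that differ by interchanging X and Y.

For $n<N$, the *deck* of an $N$-word is the multiset of the $\binom Nn^2$ words obtained by keeping $n$ letters of each kind. The *sublabellings* of a labelling are defined in the same way.

Let $V=\{Z_1,Z_2,\ldots\}$ be an iid standard normal sequence in $R^p$. A property of a.e. finite set holds, almost surely, for all finite subsets of $V$.

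### Step 1. Naming the values

By Proposition 1 and (C1) or (C2), $T_k$ maps the labellings of a.e. $2n_k$-set bijectively onto one fixed finite set. List each $2n_k$-subset of $V$ by index. Then $T_k$ becomes one of finitely many bijections from words to values. By Ramsey's theorem, $V$ has an infinite subset on which, for each $k$, this bijection is always the same, say $\tau_k$.

Fix the maps $\tau_k$ from one typical realization. Define the *name* of a labelling $\ell$ by $\nu(\ell)=\tau_k^{-1}(T_k(\ell))$.

Fix two consecutive analyses, with sizes $n<N$. By Proposition 1, their joint permutation law on a.e. $2N$-set equals their law on a subset of the Ramsey set. Conditioning on the later statistic gives:

**(D)** For a.e. $2N$-set and each of its labellings $L$, the names of the sublabellings of $L$ form the deck of $\nu(L)$.

For a $2n$-set $S$, let $h(S)$ be the split of the labelling named $\mathrm X^n\mathrm Y^n$. The deck of $\mathrm X^N\mathrm Y^N$ contains only this word. Hence a.e. $2N$-set has the following property.

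**(H)** There is a split $\{A,B\}$ such that $h(A'\cup B')=\{A',B'\}$ for all $n$-sets $A'\subset A$, $B'\subset B$.

### Step 2. Combinatorics of (H)

In this step, $h$ is any rule that splits the $2n$-subsets of some set, and (H) holds for all its $2N$-subsets. Call a linear order on a subset $U$ *correct* if $h$ splits every $2n$-subset of $U$ into its lower and upper halves. We use two facts that depend on $n\ge2$.

**(F1)** In a correct order, let $A,B$ be disjoint sets of sizes at least $n$, with $h(A'\cup B')=\{A',B'\}$ for all $n$-subsets. Then one of $A,B$ lies entirely below the other. Otherwise three points would alternate between the two sets, and we could include them in $A'\cup B'$.

**(F2)** In a correct order without endpoints, $b$ lies between $a$ and $c$ if and only if no split $h(S)$ separates $b$ from both $a$ and $c$. So $h$ determines such an order up to reversal.

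**Lemma A.1.** Let $U$ be correctly ordered without endpoints, and let $z\notin U$. There is a unique position for $z$ that makes the order on $U\cup\{z\}$ correct.

**Proof.** For a $(2n-1)$-set $S\subset U$, call $z$ *low* if $h(S\cup\{z\})$ joins $z$ to the lowest $n-1$ points of $S$. Call it *high* if $z$ is joined to the highest $n-1$ points. These cases are exclusive.

Let $\Omega\subset U$ have $2N-1$ points and median $t$. By (H) and (F1), the split of $\Omega\cup\{z\}$ joins $z$ either to the points below $t$ or to those above $t$. In the first case, $z$ is low for every $S\subset\Omega$ with $n-1$ points below $t$ and $n$ points at or above $t$. The second case is symmetric. In particular, $z$ has the same status for all $S\subset\Omega$ with median $t$.

Every $S$ lies in such an $\Omega$ with the same median. Two sets with the same median that differ in one point lie in a common such $\Omega$, since $N>n$. Hence $z$ is always low or high, and its status depends only on the median.

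Suppose that $z$ is low at $t$, and let $t'>t$. Choose $\Omega$ with median $t$ that contains $t'$ and $n-1$ points above $t'$. The preceding description shows that $z$ is low at $t'$. Thus the points at which $z$ is low form an upper set. The required position is below these points and above all the others. ∎

**Lemma A.2.** Let $U$ be as in Lemma A.1. Let $D$ be a set of further points, each positioned below all of $U$ or above all of $U$. Order the points at each end arbitrarily. Then $h$ splits into its lower and upper halves every $2n$-set $S\subset U\cup D$ with $|S\cap D|\le n$.

**Proof.** We use induction on $k=|S\cap D|$. Lemma A.1 covers $k\le1$.

For $2\le k\le n$, form $\Omega$ by adding $N-n$ points of $U$ below $S\cap U$ and $N-n$ points of $U$ above it. The halves of $\Omega$ contain the respective halves of $S$, and the two middle points of $\Omega$ are not in $D$. It suffices to show that a split given by (H) is the split of $\Omega$ into halves.

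Suppose that it is not, and let $x\in S\cap D$. By induction, the order on $\Omega\setminus\{x\}$ is correct. By (F1), the split must then arise from the two halves by exchanging $x$ with the middle point in the opposite half. The same holds for a second point $x'\in S\cap D$. Since $N\ge3$, the exchanged pair is unique. So $x$ is a middle point, a contradiction. ∎

**Lemma A.3.** Let the underlying set be $\{1,\ldots,r\}\times\mathbb Z$, with clusters $C_i=\{i\}\times\mathbb Z$. Suppose that, when $S$ is listed lexicographically, the partition of positions given by $h(S)$ depends only on the numbers $|S\cap C_i|$. Then the set has a correct order.

**Proof.** *One cluster.* Here (H) gives an $N$-word whose deck members all agree up to interchange of letters.

Suppose that this word has at least three runs. Then, say, two successive X's, $x$ and $x'$, have a Y between them. Choose a deck member that keeps $x$ and this Y, but not $x'$. Replacing $x$ by $x'$ changes the word. It leaves another X in its position, so the change is not an interchange of letters. This is a contradiction. Hence the word has two runs, and each cluster is correctly ordered by $\mathbb Z$.

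*Adding a cluster.* Suppose that a union $U$ of clusters has a correct order without endpoints, and let $C$ be another cluster. By the assumption on $h$, all points of $C$ have the same position relative to $U$. If it is not an end position, we insert the points of $C$ one at a time by Lemma A.1. No endpoint is ever created, and the resulting order on $U\cup C$ is correct.

Otherwise we may assume that the points of $C$ lie above $U$. Each $y\in U$ also has a position relative to $C$. This position is invariant under shifts of $C$, so it is at an end of $C$.

Apply Lemma A.2 twice, with $U$ and then $C$ as the ordered set. Let $S$ have $n$ points in each. The first application gives $h(S)=\{S\cap U,S\cap C\}$. By the second, points of $S\cap U$ at opposite ends of $C$ would be separated. So all points of $U$ are at the same end of $C$, and we orient $C$ to make this its lower end.

The order with $U$ below $C$ has no endpoints. It is correct, since every $2n$-set has at most $n$ points in $C$ or at most $n$ points in $U$. Induction on the clusters completes the proof. ∎

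### Step 3. Construction of $g$

We return to the rule $h$ of Step 1.

**Lemma A.4.** There is a Borel function $g$ with null level sets such that, for a.e. $S$, $h(S)$ splits $S$ into its lower and upper halves by $g$.

**Proof.** *Almost every finite set has a correct order.* Suppose that the $r$-tuples with no correct order have normal probability $\varepsilon>0$. Take $r$ independent samples of size $k$. A *transversal* consists of one point from each sample. By Jensen's inequality, applied to one sample at a time, the probability that no transversal has a correct order is at least $\varepsilon^{k^r}>0$. So there are $r$ disjoint $k$-sets with this property, such that (H) holds throughout their union.

For large $k$, the product Ramsey theorem (Graham et al., 1990) gives subsets of size $2N$, one in each sample, on which the partition of positions given by $h(S)$ depends only on how many points $S$ takes from each. The same prescription defines a rule on $\{1,\ldots,r\}\times\mathbb Z$. This rule satisfies (H), since each instance involves only $2N$ points. Its transversals have no correct order, which contradicts Lemma A.3.

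By compactness, $V$ almost surely has a correct order.

*The order comes from a function.* For a $(2n-1)$-set $S$, let $d(z,z';S)$ indicate that $h(S\cup\{z\})$ and $h(S\cup\{z'\})$ induce different partitions of $S$. In a correct order, $d=1$ if and only if the median of $S$ lies between $z$ and $z'$. Put
$$\rho(z,z')=\mathrm E\,d(z,z';S),$$
where $S$ is a fresh normal sample. The law of large numbers, applied to disjoint blocks of $V$, gives almost surely
$$\rho(z,z'')=\rho(z,z')+\rho(z',z'')\qquad\text{whenever } z<z'<z'' \text{ in } V.$$

If $\rho(Z_i,Z_j)=0$, then almost surely $d(Z_i,Z_j;S)=0$ for all $S\subset V\setminus\{Z_i,Z_j\}$. Among $Z_1,\ldots,Z_k$, this is possible only for pairs that are adjacent, or that contain one of the $n-1$ lowest or $n-1$ highest points. There are $O(k)$ such pairs. Taking expectations and letting $k\to\infty$ gives $\Pr\{\rho(Z_1,Z_2)=0\}=0$.

Consequently $\rho(z,z')=|f(z)-f(z')|$ on $V$ for a strictly increasing real function $f$. Then $\rho(z,Z_1)^2-\rho(z,Z_2)^2$ is a nonconstant affine function of $f(z)$, and so it orders $V$ correctly and without ties. By Fubini's theorem, we can fix values $a,b$ of $Z_1,Z_2$ and take $g(z)=\rho(z,a)^2-\rho(z,b)^2$. ∎

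### Step 4. An inequality for decks

Represent a word by a matrix with one row for each X and one column for each Y. An entry is 1 if that Y precedes that X, and 0 otherwise. With the X's listed from last to first, the ones form a Young diagram that determines the word. Deck members correspond to $n\times n$ submatrices.

The *level* $Q$ of a word is its number of ones under (C1). Under (C2) it is the smaller of the numbers of ones and zeros, and we use a representative with $Q$ ones.

**Lemma A.5.** Let $j\ge1$ be an integer, with $j\le n^2/2$ under (C2). Let $W'$ be a uniformly chosen member of the deck of an $N$-word $W$. Then
$$\mathrm E\min\{Q(W'),j\}=jn^2/N^2\quad\text{if and only if}\quad Q(W)=j.$$

**Proof.** If $Q(W)\le j$, the expectation equals $Q(W)n^2/N^2$. It remains to show that it exceeds $jn^2/N^2$ when $Q(W)>j$.

Delete one random row and one random column at a time. Consider a step from size $q+1$ to size $q\ge n$, with levels $Q$ and $Q'$. Put $\theta=q^2/(q+1)^2$. It suffices to prove
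$$\mathrm E\min(Q',j)\ge\theta\min(Q,j),\quad\text{with strict inequality if } Q>j. \tag{A.1}$$

*Case 1: (C1) holds, or $Q\le q^2-j$.* Mark $\min(Q,j)$ of the ones. Under (C2), at least $j$ zeros are retained. So in both situations $\min(Q',j)$ is at least the number of marked ones retained, whose mean is $\theta\min(Q,j)$. If $Q>j$, then with positive probability a marked one is deleted and an unmarked one is retained. This gives strictness.

*Case 2: (C2) holds and $Q>q^2-j\ge q^2/2$.* Since $\min(Q',j)\ge2jQ'/q^2$, it suffices to show that $\mathrm EQ'>\theta q^2/2$.

Replace ones by $-1$ and zeros by $+1$. Let $\sigma$ and $\zeta$ be the sums of the entries before and after the deletion. Put $c=2q+1$ and $\eta=c-\sigma$. Then
$$0<\eta\le c,\qquad \zeta\ge-\eta,\qquad \mathrm E\zeta=\theta\sigma,\qquad Q'=(q^2-|\zeta|)/2 .$$
So we need $\mathrm E|\zeta|<\theta c$.

Write the entries in the orthogonal analysis of variance form $\mu+\alpha_a+\beta_b+\gamma_{ab}$. Deleting row $a$ and column $b$ gives $\zeta=q^2\mu-q(\alpha_a+\beta_b)+\gamma_{ab}$. The entries have mean square 1, so $\operatorname{var}\zeta\le q^2<c^2/4$.

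The function $y/(c+y)^2$ increases on $[0,c]$. Hence $\max(-\zeta,0)\le\eta(c-\zeta)^2/(c+\eta)^2$. With $x=\eta/c$, we obtain
$$2\,\mathrm E\max(-\zeta,0)<\eta\,\frac{1/2+2(1-\theta+\theta x)^2}{(1+x)^2}\le\theta\eta .$$
For the last inequality, $q\ge5$ gives $\theta\ge25/36$. The function $\theta(1+x)^2-2(1-\theta+\theta x)^2-1/2$ is then concave in $x$. It is at least $10/1296$ at $x=0$, and it equals $4\theta-5/2>0$ at $x=1$.

Therefore $\mathrm E|\zeta|<\theta\sigma+\theta\eta=\theta c$, which proves (A.1). ∎

### Step 5. Identification of all names

Order $V$ by $g$. Almost surely this order is dense and has no endpoints. Let $w(\ell)$ be the word of a labelling $\ell$ in this order.

A *move* replaces one point of a $2n$-set by another point without changing its rank in the set. Any two $2n$-subsets of $V$ are connected by moves.

The *transpose* of a word is obtained by reversing it and interchanging its letters. This transposes the diagram and commutes with taking decks. So transposing all names preserves (D).

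**Lemma A.6.** After possibly replacing $g$ by $-g$ and transposing all names, $\nu(\ell)=w(\ell)$ for every labelling $\ell$ of a $2n$-subset of $V$.

**Proof.** We use induction on the level $j$ of $w(\ell)$.

*Level 0.* Under (C2), this is Lemma A.4. Under (C1), the labelling named $\mathrm X^n\mathrm Y^n$ gives X to the lower half or to the upper half. Two sets related by a move lie in a $2N$-set whose halves contain their respective halves. By (D) and (F1), they make the same choice. So the choice is constant, and we choose the sign of $g$ to make it the lower half.

*Level $j\ge1$.* Suppose that the claim holds below level $j$. On each $2n$-set, $\nu$ is a bijection. Hence labellings of level at least $j$ have names of level at least $j$.

Let $w(\ell)$ have a diagram $\lambda$ with $j$ cells. Add $N-n$ points labelled X below $\ell$ and $N-n$ points labelled Y above it. The resulting labelling $L$ also has diagram $\lambda$. By (D), the decks of $w(L)$ and $\nu(L)$ agree below level $j$. By Lemma A.5, $\nu(L)$ has a diagram $\lambda'$ with $j$ cells.

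The name $\nu(\ell)$ belongs to the deck of $\nu(L)$ and has level at least $j$. So its diagram is $\lambda'$. In particular, $\lambda'$ fits in an $n\times n$ square.

Consider the union of the diagrams with fewer than $j$ cells in the deck of $\lambda$. All of them are contained in $\lambda$. Since $N>n$, they include $\lambda$ without its last row and $\lambda$ without its last column. The union is therefore $\lambda$ if $\lambda$ is not a rectangle, and $\lambda$ without its corner cell if it is. The same description applies to $\lambda'$, and the two unions are equal.

Two different rectangles of $j$ cells share $j-1$ cells only if they are $(2)$ and $(1,1)$. Hence $\lambda'=\lambda$, unless $j=2$.

*The exception $j=2$.* We have shown that, on each $2n$-set, $\nu$ either preserves or exchanges the two words of level 2. We claim that this choice is constant.

Let $L$ have diagram $(3)$, that is, word $\mathrm X^{N-1}\mathrm{YYYX}\,\mathrm Y^{N-3}$. Levels 0, 1 and 2 are preserved, so Lemma A.5 shows that $\nu(L)$ has level 3. The two decks then have the same distribution of levels.

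Put $a_1=n/N$ and $a_2=n(n-1)/\{N(N-1)\}$, so that $0<a_2<a_1$. The mean of $\binom Q2$ over the deck is $3a_1a_2$ for the diagram $(3)$, and $2a_1a_2+a_2^2$ for $(2,1)$. These differ, so $\nu(L)$ has diagram $(3)$ or $(1,1,1)$. In either case all level 2 sublabellings of $L$ have the same name.

Take two sets related by a move at a rank at most $n+1$, and label both by $\mathrm X^{n-1}\mathrm{YYX}\,\mathrm Y^{n-2}$. They are sublabellings of a common $L$ of the above form, so they make the same choice. The transposed argument covers moves at ranks at least $n$. Thus the choice is constant. After transposing all names if necessary, level 2 is preserved, and the induction continues. ∎

The choices of sign and transposition can be read from either of two disjoint blocks of $V$. These blocks are independent, so the choices are nonrandom. Hence the statistic at size $n$ is a rank statistic of $g$.

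### Step 6. Completion of the proof

For each $k<K$ we have obtained a function $g_k$. Let $k+1<K$, and consider the split named $\mathrm X^{n_{k+1}}\mathrm Y^{n_{k+1}}$. It divides a.e. set into halves by $g_{k+1}$, by Lemma A.4. It also does so by $g_k$, by (H) and (F1). By (F2), the two functions give the same or opposite orders on $V$, and the alternative is nonrandom as above. So one function serves for $T_1,\ldots,T_{K-1}$.

For the last analysis, put $n=n_{K-1}$ and $N=n_K$. By (D) and Lemma A.6, $\nu(L)$ and $w(L)$ have the same deck. Krasikov and Roditty (1997) proved that a binary word of length $2N$ is determined by the multiset of its subsequences of length
$$s=\lfloor\tfrac{16}{7}\sqrt{2N}\rfloor+5 .$$
Our condition gives $2s\le n$.

Let $c_v$ be the number of occurrences of $v$ as a subsequence. Under (C1), double counting shows that the deck determines $c_v$ for all $v$ of length at most $n$. So the deck determines the word.

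Under (C2), the deck determines $c_v+c_{\bar v}$ for these $v$, where the bar interchanges the letters. For $v,v'$ of length $s$, the product $(c_v-c_{\bar v})(c_{v'}-c_{\bar v'})$ is a linear combination of counts of length at most $2s$. This follows by grouping pairs of occurrences according to their union. The product is invariant under interchange of letters, so the deck determines it. The vector $(c_v-c_{\bar v})_v$ is therefore determined up to one sign, and the word is determined up to interchange.

In both cases $\nu(L)=w(L)$, so $T_K$ is a rank statistic of $g$. ∎

## Proof of Proposition 4

If $T_1$ is invariant under a rigid motion $\gamma$, then $h$ commutes with $\gamma$ a.e. By (F2), $g\circ\gamma$ and $g$ give a.e. the same order, or a.e. opposite orders. Every translation is the square of a translation, so translations preserve the order.

Let $A=\{g>t\}$, where $A$ and its complement both have positive measure. For each $a$, the sets $A$ and $A+a$ are then nested up to null sets. Let $f$ be the convolution of the indicator of $A$ with the standard normal density. It is smooth and nonconstant, and $f(z+a)-f(z)$ does not change sign as $z$ varies. Thus no directional derivative of $f$ changes sign. All nonzero gradients of $f$ are therefore positive multiples of one vector $u$, and $f$ is a nondecreasing function of $u^Tz$.

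Since the sets are nested, it follows that $A+a\subset A$ a.e. whenever $u^Ta\ge0$. So $A$ is a.e. a half-space with inner normal $u$. The sets $\{g>t\}$ are nested, so they share this normal. Taking rational $t$ shows that $g(z)$ and $u^Tz$ give a.e. the same order.

For $p\ge2$, some rotation maps $u$ to a vector not parallel to $u$. It neither preserves nor reverses this order, so $T_1$ is not invariant under it. ∎

## Proof of Proposition 5

Encode the rank words by real numbers. They satisfy (C1), so the earlier word is a fixed function of the word by some $g$. The permutation that carries the ranks by $g$ to the given positions is determined by its action on $n_1$-words. Hence it is a.e. constant.

Optimal transport ranks for the quadratic cost are translation invariant. By Proposition 4, they would be a fixed permutation of the ranks by some $u^Tz$.

Let $e_1,\ldots,e_{2n_1}$ be the reference points. For a positive definite matrix $\Sigma$, the unique optimal assignment of the data $\Sigma e_1,\ldots,\Sigma e_{2n_1}$ sends $\Sigma e_i$ to $e_i$. This persists under small perturbations of the data. The order of these data along $u$ is the order of the $e_i$ along $\Sigma u$, and $\Sigma u$ ranges over all $v$ with $v^Tu>0$.

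The reference points are not collinear, so some $e_i-e_j$ is not parallel to $u$. Its inner product with such vectors $v$ takes both signs. So the order along $u$ changes while the assignment does not, which is a contradiction. ∎

## References

Baringhaus, L., and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.*, 88, 190–206.

Bell, C. B. (1964). A characterization of multisample distribution-free statistics. *Ann. Math. Statist.*, 35, 735–738.

Bickel, P. J. (1969). A distribution free version of the Smirnov two sample test in the p-variate case. *Ann. Math. Statist.*, 40, 1–23.

Birnbaum, Z. W., and Rubin, H. (1954). On distribution-free statistics. *Ann. Math. Statist.*, 25, 593–598.

Biswas, M., Mukhopadhyay, M., and Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika*, 101, 913–926.

Deb, N., Bhattacharya, B. B., and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

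Deb, N., and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.*, 118, 192–207.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 2, 183–190.

Frasnay, C. (1965). Quelques problèmes combinatoires concernant les ordres totaux et les relations monomorphes. *Ann. Inst. Fourier*, 15, 415–524.

Graham, R. L., Rothschild, B. L., and Spencer, J. H. (1990). *Ramsey Theory*, 2nd ed. Wiley.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 723–773.

Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension d: a measure transportation approach. *Ann. Statist.*, 49, 1139–1165.

Jurečková, J., and Kalina, J. (2012). Nonparametric multivariate rank tests and their unbiasedness. *Bernoulli*, 18, 229–251.

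Krasikov, I., and Roditty, Y. (1997). On a reconstruction problem for sequences. *J. Combin. Theory Ser. A*, 77, 344–348.

Lehmacher, W., and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics*, 55, 1286–1290.

Lehmann, E. L., and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.*, 20, 28–45.

Mehta, C. R., Patel, N., Senchaudhuri, P., and Tsiatis, A. (1994). Exact permutational tests for group sequential clinical trials. *Biometrics*, 50, 1042–1053.

Pretzel, O., and Siemons, J. (2005). Reconstruction of partitions. *Electron. J. Combin.*, 11(2), N5.

Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. R. Stat. Soc. B*, 67, 515–530.

Vexler, A., Gurevich, G., and Zou, L. (2021). Exact multivariate two-sample density-based empirical likelihood ratio tests applicable to retrospective and group sequential studies. arXiv:2101.04805.

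Yao, A. C.-C. (1981). Should tables be sorted? *J. ACM*, 28, 615–628.
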